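# The Exact Leading Term of the Sample Complexity of Active Top-$K$ Rank Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active top-$K$ ranking of $n$ items from noisy pairwise comparisons under a fixed budget, in the model of Mohajer, Suh and Elmahdy (2017). The pairs that matter for the task are decided correctly with probability at least $1/2+\sqrt\Delta$, and the other pairs may be arbitrarily noisy. We determine the minimax sample complexity of *top-$K$ sorting* and of *top-$K$ partitioning* up to a factor $1+o(1)$. The result holds as $n\to\infty$ and the error probability $\delta\to0$, at any relative rate, for every $K$ and every known $\Delta$ bounded away from $1/4$. When $\Delta\to0$, sorting takes $\big((n+4K)\log K+\max\{n,2(n-K)\}\log\frac1\delta\big)/(8\Delta)$ comparisons to leading order. Partitioning with $K\le n/2$ takes $\big(n\log K+(n-K)\log\frac1\delta\big)/(4\Delta)$.

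## 1. Introduction

Search engines, recommenders and crowd-sourced evaluations often need only the best few of many items, and learn about them through noisy comparisons. Mohajer et al. (2017) studied this problem when pairs are chosen adaptively, assuming a gap only on the pairs relevant to the task. They showed that

$$O\left((n+K\log K)\frac{\max(\log\log n,\log K)}{\Delta}\right)\tag{1}$$

comparisons recover the top-$K$ order, or the top-$K$ set, with error probability $1/\mathrm{poly}(\log n)$. They left the optimality of this bound open.

Sharp constants have since been found for some related problems, mostly under *uniform noise*, where every comparison has the same reliability. In the general model, many pairs may be close to fair coins. This leads to two questions: (a) exactly how many comparisons are needed? (b) how do the unreliable pairs enter the answer?

**Contribution.** We give upper and lower bounds that agree in the leading constant, for both tasks and all $K$. They hold for vanishing error probability and a known gap bounded away from the noiseless case. Both answers have order $n\log(K/\delta)/\Delta$, which improves (1) by a factor $\log n$ when $K=\Theta(n)$.

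The constants involve three information rates. Two of them appear in noisy sorting under uniform noise. The third, $-\log(1-4\Delta)$, is the rate at which items can be eliminated when no reliable pivot is available. Our algorithms switch between tests against a pivot and an elimination league that attains this third rate. Our main lower bound uses a top item that imitates a bottom item for as long as the error tolerance allows.

**Related work.** Under uniform noise, Feige et al. (1994) determined the order of the complexity of selection and sorting. Adler et al. (1994) studied the selection of a single best player when the other games are uncontrolled. Ren et al. (2020) obtained the order $n\log(K/\delta)/\Delta$ under strong stochastic transitivity (SST) and a stochastic triangle inequality. Saad et al. (2026) give instance-dependent bounds for $K=1$.

Under uniform noise, leading constants are known for full sorting (Gu & Xu, 2023) and for the expected cost of finding the maximum (Zhu et al., 2024). They are also known for threshold functions of noisy bits (Wang et al., 2024; Gu et al., 2025). Marcussen et al. (2026) bound the cost of separating two classes under one-sided noise. In parametric models, Chen et al. (2022) found the sharp passive threshold, and Goldberger & Rudi (2026) found the optimal expected active cost for a fixed instance as $\delta\to0$.

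## 2. Problem Formulation

**Comparison model.** The items are ordered as $1\succ2\succ\cdots\succ n$ and are presented under unknown labels. Items in $[K]$ are *top* and the others are *bottom*. A randomized algorithm chooses pairs adaptively. Item $i$ wins a comparison against $j$ with probability $P_{ij}=1-P_{ji}$, independently of the past.

**Sorted-by-Probabilities (SP) model.** As in Mohajer et al. (2017), $P_{ij}>1/2$ whenever $i\succ j$. Put $p=1/2+\sqrt\Delta$ and $q=1-p$. We assume $P_{ij}\ge p$ on the *guaranteed pairs*:

$$\begin{cases} i\le K,\ j>i, & \text{sorting};\\ i\le K<j, & \text{partitioning}.\end{cases}\tag{2}$$

For sorting, this says that their parameter $\Delta_{K,\mathsf S}$ is at least $\Delta$. For partitioning they use $\Delta_{K,\mathsf P}=(P_{K,K+1}-1/2)^2$ with a monotonicity assumption. Under SST this is the smallest squared gap across the boundary, which is all that we use.

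**Performance metric and goal.** Sorting must output $(1,\dots,K)$, and partitioning must output $[K]$. Let $S^*_{\mathsf S}$ and $S^*_{\mathsf P}$ be the smallest $S$ for which some algorithm never makes more than $S$ comparisons and errs with probability at most $\delta$ on every instance satisfying (2). The algorithm knows $n,K,\delta,\Delta$. Reversing all outcomes exchanges $K$ and $n-K$ in partitioning, so there we take $K\le n/2$.

## 3. Main Results

Logarithms are natural. Write $\ell=\log K$, $L=\log(1/\delta)$ and $\Lambda=\ell+L$. Define

$$I=p\log 2p+q\log 2q,\qquad J=-\log(4pq),\qquad D=(p-q\,)\log\frac pq .$$

In terms of Bernoulli divergences, $I=\mathrm{KL}(p\|\tfrac12)$, $J=2\,\mathrm{KL}(\tfrac12\|p)$ and $D=\mathrm{KL}(p\|q)$. Comparing power series in $\Delta$ gives

$$2I\le J\le D\le 2J,\tag{3}$$

and $(I,J,D)\sim(2\Delta,4\Delta,8\Delta)$ as $\Delta\to0$.

**Theorem 1.** *Fix $\Delta_0<1/4$. Let $n\to\infty$ and $\delta\to0$, and let $K$ and $\Delta\in(0,\Delta_0]$ vary arbitrarily with $n$. For $1\le K\le n$,*

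$$S^*_{\mathsf S}=(1+o(1))\left[\frac{K\ell}{I}+\frac{n\ell}{D}+L\max\left\{\frac nD,\frac{n-K}{J}\right\}\right].\tag{4}$$

*For $1\le K\le n/2$,*

$$S^*_{\mathsf P}=(1+o(1))\max\left\{\frac{n(\ell+L)}{D},\ \frac{n\ell+(n-K)L}{J}\right\}.\tag{5}$$

Section 4 proves the upper bounds and Section 5 the lower bounds. The algorithms impose no condition on pairs outside (2), not even transitivity. The hard instances satisfy SST, so both formulas also hold for that model. The theorem is asymptotic, and we do not optimize lower-order terms.

### 3.1. Consequences

**How the limit scales with $K$.** Table 1 specializes the theorem to the error level of (1).

| | Bound (1) | Sorting | Partitioning |
|---|---|---|---|
| $K=O(1)$ | $O(n\log\log n/\Delta)$ | $c\,n\log\log n/(4\Delta)$ | $c\,n\log\log n/(4\Delta)$ |
| $K=n^\alpha$ | $O(n\log n/\Delta)$ | $\alpha n\log n/(8\Delta)$ | $\alpha n\log n/(4\Delta)$ |
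| $K=\beta n$ | $O(n\log^2 n/\Delta)$ | $(1+4\beta)n\log n/(8\Delta)$ | $n\log n/(4\Delta)$ |

*Table 1. Leading terms for $\delta=(\log n)^{-c}$ and $\Delta\to0$, with fixed $c>0$, $0<\alpha<1$ and $0<\beta\le1/2$.*

Partitioning can cost twice as much as sorting at the same $\Delta$. The reason is that the sorting assumption provides a reliable pivot near the boundary, while the partitioning assumption does not.

**The Bradley–Terry–Luce (BTL) model.** If $\delta=n^{-o(1)}$, then (5) equals $(1+o(1))\,n\log(K/\delta)/J$. The instance that forces this cost is a limit of BTL instances, so the expression is exact for BTL as well.

### 3.2. Comparison to Related Work

The new content of Theorem 1 is the exact leading term for all $K$ under (2). Its order was known in the more restrictive models cited above.

The closest sharp result is that of Gu & Xu (2023). They obtain $(1/I+1/D)\,n\log n$ for full sorting under fixed uniform noise with error $o(1)$. This agrees with (4) at $K=n$ and $\delta=n^{-o(1)}$. We borrow their sampled skeleton with buckets, and their separation of near and far comparisons in the lower bound.

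The weighted search in Lemma 3 uses the marking device of Emamjomeh-Zadeh et al. (2016). Asymmetric tests like our duel appear in the work on threshold functions. Lemmas 2 and 5 are standard amplification and change-of-measure arguments.

## 4. Proposed Ranking Algorithms

### 4.1. Building Blocks

By passing to subsequences, we may assume that $\Delta$ and $K/n$ converge, and that $K$ is constant or tends to infinity.

**Reduction to a fixed gap.** It suffices to attain error $o(\delta)$ for fixed $p$. If $\Delta$ has a positive limit, use a slightly smaller fixed gap and continuity.

If $\Delta\to0$, fix a small $\kappa>0$ and put $r=\lceil\kappa/\log(p/q)\rceil$. Replace each comparison by a race that ends when one item leads by $r$. By the gambler's ruin formulas, a guaranteed pair is decided correctly with probability at least $1/(1+e^{-\kappa})$, and every race has mean length at most $r^2$.

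From any state, a race ends within $8r^2$ further steps with probability at least $1/2$. Its length divided by $r^2$ therefore has a uniform exponential tail. Hence $N=\Theta(n\Lambda)$ races take at most $(1+\kappa)r^2N$ comparisons, except with probability $e^{-\Omega(N)}=o(\delta)$. The new squared gap is $\frac14\tanh^2(\kappa/2)$, while $r^2\sim\kappa^2/(16\Delta)$. The constants in (4) and (5) are thus preserved as $\kappa\to0$.

**Conventions.** Fix $p$ and a small $\varepsilon>0$. The constant in $O(\varepsilon)$ depends only on $p$. Other constants, including $c>0$, may also depend on $\varepsilon$.

We state costs up to a factor $1+O(\varepsilon)$, and call a cost $o(n\Lambda)$ *negligible*. It suffices to reach (4) and (5) up to an additive $O(\varepsilon n\Lambda)$. Events of probability $o(\delta)$ are *exceptional*. We name boundedly many of them and argue outside them, and an algorithm stops if it is about to exceed its budget. Put

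$$C=\lceil2/\varepsilon\rceil,\quad d=\varepsilon\Lambda/C,\quad R=\lceil(L+\varepsilon\Lambda)/d\rceil,\quad\mu=\Lambda^{-1/2}+n^{-1/2}.$$

Then $R$ is bounded and $(R+2C)d=L+O(\varepsilon\Lambda)$. Let $p_1=p-\varepsilon$, and say that $x$ *outplays* $y$ if $P_{xy}\ge p_1$.

**Votes.** A *vote of length $m$* takes the majority of $m$ comparisons, rounded up to an odd number. On a guaranteed pair it errs with probability at most $e^{-cm}$. A *sure vote* has length $O(\Lambda)$ and error at most $e^{-5\Lambda}$. We use $O(K^2)$ sure votes, so an error on a guaranteed pair is exceptional.

We run merge sort and linear-time selection (Blum et al., 1973) on votes, skipping any query whose answer follows from earlier answers by transitivity. The answers are then acyclic. If the votes on guaranteed pairs are correct, the answers are consistent with a total order that respects every guaranteed pair. The routine returns its result for that order.

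**Duels.** $\mathrm{DUEL}(x,y;a)$ tests the claim $x\succ y$ at depth $a$. It makes $\lceil(1+\varepsilon)a/D_1\rceil$ comparisons, where $D_1$ is $D$ evaluated at $p_1$. The claim *passes* if the final lead of $x$ is at least $a/\log\frac{p_1}{1-p_1}$. Otherwise it is *flagged*.

**Leagues.** Let $p_2=(1-\varepsilon)p_1$. In $\mathrm{LEAGUE}(X,t;a)$, every item of $X$ starts with score $0$. While more than $\lceil t/\varepsilon\rceil$ items remain, compare a uniformly random remaining pair. Add $\log 2p_2$ to the winner's score and $\log 2(1-p_2)$ to the loser's. Drop an item when its score falls below $-a$. The *mirrored* league does the same with outcomes reversed.

**Lemma 1.** *Let $a\to\infty$.*

*(i) A duel costs $a/D$. If $y$ outplays $x$, it passes with probability at most $e^{-a}$. If $x$ outplays $y$, it is flagged with probability at most $e^{-ca}$.*

*(ii) A league costs at most $|X|a/J$. Let $H\subseteq T\subseteq X$ with $|T|\le t$, and suppose that every item of $H$ outplays every item of $X\setminus T$. Then all of $H$ is dropped with probability at most $e^{-|H|a}$.*

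*Proof.* (i) If $y$ outplays $x$, then $(p_1/(1-p_1))^{\text{lead}}$ has mean at most $1$, and Markov's inequality applies. The other bound is Hoeffding's inequality.

(ii) Every comparison lowers the total score by exactly $-\log(4p_2(1-p_2))$, and no score falls below $-a-O(1)$. This bounds the cost.

Let $W=\exp(-\sum_{x\in H}\mathrm{score}(x))$. Suppose $m$ items remain, $h$ of them in $H$. At most $hm$ pairs meet $H$, and at least $h(m-t)\ge(1-\varepsilon)hm$ pairs join $H$ to $X\setminus T$. So, given that the chosen pair meets $H$, the variable $W$ is multiplied by $1/(2p_2)$ with probability at least $p_2$. Otherwise it is multiplied by at most $1/(2(1-p_2))$. Thus $W$ is a supermartingale. Dropping all of $H$ makes $W>e^{|H|a}$, so Markov's inequality finishes the proof. ∎

Say that a false claim, or an item of $H$, *escapes* if it passes or is dropped, respectively. We record three consequences.

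- **(F1)** Among $h$ targets tested by independent duels or by one league, at least $s$ escape with probability at most $\binom hs e^{-sa}\le(ehe^{-a}/s)^s$. In particular, at depth $\log h+\varepsilon\Lambda$, having $C$ escapes is exceptional.
- **(F2)** Among at most $n$ duels of depth at least $d$ in which $x$ outplays $y$, having $\mu n$ flags is exceptional. Its probability is at most $2^ne^{-cd\mu n}$.
- **(F3)** Suppose each of boundedly many rounds goes wrong with conditional probability at most $2e^{-d}$. Then having $R$ wrong rounds is exceptional, since its probability is $O(e^{-Rd})$.

**Lemma 2.** *Let $K\to\infty$. Suppose a procedure of cost $O(n\ell)$ returns an object within distance $f$ of a target, in some metric, with probability at least $1-e^{-\ell^2}$. If $L\le\ell^2/2$, its failure is exceptional. Otherwise, distance $3f$ can be reached outside an exceptional event at negligible total cost.*

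*Proof.* The first claim is immediate. For the second, make $T=\lceil8L/\ell^2\rceil$ runs, at cost $O(nL/\ell)$. Return an output that is within $2f$ of more than half of the outputs. This succeeds unless at least half of the runs fail, which has probability at most $2^Te^{-T\ell^2/2}\le\delta^2$. ∎

### 4.2. Top-$K$ Sorting

We first build a nearly correct list. We then reduce its faults to a constant number, and finally remove them in verification rounds. Distance between lists counts insertions and deletions.

**Lemma 3.** *Let $K\to\infty$. At cost $K\ell/I+(n-K)\ell/D+o(n\ell)$, one can produce a list of length $O(K)$ such that, with probability at least $1-e^{-\ell^2}$, it is within distance $O(n/\ell^3)$ of $(1,\dots,K)$ and omits at most $\ell^{O(1)}$ top items.*

*Proof.* Put $\eta=\ell^{-3}$ and $r=\lceil\ell^{13}\rceil$. Each of the boundedly many assertions about a step below fails with probability $e^{-\Omega(\ell^3)}$, by Lemma 1, (F1) and Chernoff–Hoeffding bounds. Recall that $n\ge e^\ell$.

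*Step 1: a skeleton.* Sample each item with probability $\ell^{-10}$. The sample has at most $2n\ell^{-10}$ items and meets every run of $r$ consecutive top items. Apply a league with $t=K$ and depth $\ell^3$, and merge-sort the survivors with votes of length $\ell^3$. This costs $o(n)$. The resulting *skeleton* has $m=O(K)$ items and begins with all sampled top items in the correct order.

*Step 2: a pivot.* Say that $s$ *rejects* $x\ne s$ if $s$ wins a vote of length $\sqrt\ell$ against $x$ and then passes $\mathrm{DUEL}(s,x;\ell)$. The duel is played only if $s$ wins the vote. Let $\phi(s)$ be the probability that $s$ rejects a uniformly random item. Every top item has $\phi(s)\ge1-K/n-\eta$.

For each skeleton item, estimate $\phi$ to within $\eta$ from $\lceil\ell^9\rceil$ trials. The total cost is $O(n)$. Let $z$ be the last skeleton item whose estimate is at least $1-K/n-2\eta$. Then $z$ is either the last sampled top item or a bottom item. So all but $r$ top items outplay $z$, and $\phi(z)\ge1-K/n-3\eta$.

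Let $z$ try to reject every item, and let $U$ be the set not rejected. Then $|U|\le K+4\eta n$. At most $\eta n+r$ top items reach a duel, so the cost is $(n-K)\ell/D+o(n\ell)$. At most $r+\ell^3$ top items are rejected.

Replace $U$ by the survivors of $\mathrm{LEAGUE}(U,K;\ell^3)$, which loses no top item. This league does nothing unless $|U|>K/\varepsilon$. In that case $|U|\le8\eta n$, so its cost is $O(n)$. Now $|U|=O(K)$, and $U$ contains $O(\eta n)$ bottom items.

*Step 3: locating items.* For each $x\in U$ outside the skeleton, give weight $1$ to each of the $m+1$ gaps of the skeleton. Repeat the following $\lceil(1+\varepsilon)\ell/I\rceil$ times, or until all weights vanish:

1. Put a weighted median gap on a shortlist and set its weight to zero.
2. Compare $x$ with a skeleton item bounding that gap.
3. Multiply the weights on the indicated side by $2p$, and those on the other side by $2q$.

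Each side held at most half of the total weight, so the total never exceeds $m+1$.

For a top item $x$, every comparison points toward its true gap with probability at least $p$. Until that gap is shortlisted, its log-weight therefore has drift at least $I$. If it were never shortlisted, its weight would exceed $K^{1+\varepsilon/2}>m+1$, except with probability $e^{-c\ell}$ by Azuma's inequality.

Now binary-search the $O(\ell)$ shortlisted gaps with votes of length $\sqrt\ell$, and put $x$ in the *bucket* of the gap found. A top item is misplaced with probability at most $e^{-c\sqrt\ell}$, so at most $\eta n$ are misplaced. This step costs $K\ell/I+o(n\ell)$.

*Step 4: sorting buckets.* Merge-sort each bucket of size at most $2r$ with votes of length $\sqrt\ell$, at total cost $o(n\ell)$. Order larger buckets arbitrarily. Output the skeleton items that lie in $U$, followed by the buckets in order.

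A bucket contains fewer than $r$ correctly placed top items. Most of a large bucket thus consists of bottom or misplaced items, so large buckets hold $O(\eta n)$ items in total. Each small bucket has an erroneous vote on a guaranteed pair with probability at most $4r^2e^{-c\sqrt\ell}$, independently of the others. Such buckets hold at most $\eta n$ items. All other correctly placed top items appear in the correct order, so the distance is $O(\eta n)$. ∎

**Stage 1: the draft.** If $K\to\infty$, apply Lemmas 3 and 2. If $K$ is constant, take any $K$ items. Pad the list to length at least $K$. Call it $Z$, and let $B$ be its complement. We have the following.

- $K\le|Z|=O(K)$. After deleting some $f$ entries, with $f(1+\ell)=o(n)$, the list consists of top items in the correct order. In particular, $|Z|\le K+f$.
- $B$ contains at most $h$ top items, for a known $h\in[1,K]$ with $\log h=o(\Lambda)$ and $h(1+\ell)=o(n)$.

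For the second property, take $h=\ell^{O(1)}$ when one run of Lemma 3 is used. When it is repeated, $\ell=o(\Lambda)$, and we take $h=\min\{K,O(n/\ell^3)\}$. For constant $K$, take $h=K$.

An *edge* is a pair $(u,v)$ of consecutive entries of $Z$. It is *inverted* if $v$ is top and $v\succ u$. A *fault* is an inverted edge or a top item in $B$. If there are no faults, the first $K$ entries of $Z$ are the answer.

**Repair.** We are given some flagged edges and some new items from $B$. While an edge $(u,v)$ is flagged, take a sure vote on it. If $u$ wins, remove the flag. Otherwise delete both $u$ and $v$, and flag the newly formed edge, if any. Then insert the deleted items and the new items one at a time, by binary search with sure votes.

Even in an unsorted list, binary search places an item next to neighbors against which its position has been confirmed. Every final edge is therefore an old unflagged edge or is confirmed by a sure vote. So a repair creates no fault, and it removes every flagged inverted edge and every fault among the new items.

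Each deleted pair contains one of the $f$ out-of-place entries. With $b$ new items, the new value of $f$ is at most $2f+b$. The number of sure votes is at most the number of initial flags plus $O((f+b)(1+\ell))$.

In our uses, $b=O(h)$, and there are at most $\mu n+2f$ flags by (F2). Thus boundedly many repairs have negligible cost and preserve the first property of the draft.

**Stage 2: one sweep.** Run $\mathrm{LEAGUE}(B,h;\log h+\varepsilon\Lambda)$. Duel every edge of $Z$ at depth $\log|Z|+\varepsilon\Lambda$. Repair, using the league's survivors as new items. This costs $K\ell/D+O(\varepsilon n\Lambda)$. By (F1), fewer than $2C$ faults remain.

**Stage 3: verification.** Perform the following round $R+2C$ times, and then output the first $K$ entries of $Z$.

1. Let $z$ be the $K$th entry. Run $\mathrm{DUEL}(z,x;d)$ for the items $x\in B$ in turn. Stop early if more than $2\mu n$ are flagged, and call this an *overflow*.
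2. Run a league with $t=2C$ and depth $d$ on the flagged and untested items of $B$.
3. Duel every edge of $Z$ at depth $d$. After an overflow, duel only the edges from position $K$ onward.
4. Repair, using the league's survivors as new items.

Apart from negligible terms, a round costs $nd/D$ without overflow. With overflow it costs at most $(n-K)d/J$, because $J\le D$.

Suppose that a fault exists at the start of a round. We show that one is removed except with probability $2e^{-d}$.

- If $z$ is top, there is an inverted edge, since otherwise the first $K$ entries would be the answer and no fault would exist. Overflow is exceptional by (F2), so this edge is tested.
- If $z$ is bottom, some top item $x$ is not among the first $K$ entries. If $x\in Z$, there is an inverted edge from position $K$ onward, and it is tested. If $x\in B$, then $x$ outplays $z$, so it survives steps 1 and 2 except with probability $2e^{-d}$.

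By (F3), all faults are removed. The three stages together cost the expression in (4) plus $O(\varepsilon n\Lambda)$. This proves the upper bound for sorting.

### 4.3. Partitioning

If $K=o(n)$, run $\mathrm{LEAGUE}([n],K;(1+\varepsilon)\Lambda)$. It drops a top item with probability at most $Ke^{-(1+\varepsilon)\Lambda}=o(\delta)$. Select the best $K$ survivors with sure votes, at cost $O(K\Lambda)$. The total is $n\Lambda/J$ plus a negligible term, as required.

From now on $K=\Theta(n)$, so $e^d\ge n^c$. Call a quantity *tiny* if it is $O(\ell^{-b})$ for every fixed $b$. Put $g=\lceil e^{\ell^{1/4}}\rceil$ and $r=\ell^3g$. Both are $n^{o(1)}$.

**Domination.** Associate with each pair one batch of $O(\Lambda)$ comparisons, drawn when first queried. Say that $x$ *dominates* $y$, written $x\to y$, if $x$ wins at least a fraction $p-\varepsilon/2$ of the batch. No item dominates itself. Outside an exceptional event,

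$$P_{xy}\ge p\ \Longrightarrow\ x\to y\ \Longrightarrow\ P_{xy}\ge p_1\qquad\text{for all }x\ne y.$$

We condition on this relation, which is independent of all other comparisons. Making $o(n)$ queries to it has negligible cost.

A *separator* is an item $z$ such that at most $r$ top items fail to dominate $z$, and $z$ fails to dominate at most $r$ bottom items. A separator need not exist.

**The draft.** Split the items at random into groups of sizes between $g$ and $2g$. Merge-sort each group with votes of length $\sqrt\ell$, at total cost $o(n\ell)$. From a group of size $m$, put the first $\lfloor mK/n\rfloor$ items in $A$ and the rest in $B$.

By Hoeffding's inequality, the following both hold with probability at least $1-e^{-\ell^2}$. The number of top items in every group is within $g^{2/3}$ of its mean. At most $2n/g^2$ groups contain an erroneous vote on a guaranteed pair. Hence at most $ng^{-1/4}$ items are misplaced. By Lemma 2, we may assume that at most $h=3ng^{-1/4}$ are misplaced.

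We maintain a third set $M$, and items only ever move from $A$ or $B$ into $M$. Start by moving $\lfloor h\rfloor+1$ items from each side. This ensures $|A|<K$ and $|B|<n-K$.

A *fault* is a top item in $B$ or a bottom item in $A$. The *current answer* is $A$ together with the first $K-|A|$ items of $M$, selected with sure votes. It is correct when there are no faults. Throughout, $h$ bounds the number of faults on each side.

**Stage 1: reducing the faults.** If $\ell\le3d$, skip this stage. Otherwise $\Lambda=O(\ell)$. Sample each item with probability $1/g$, and move the sample $X$ into $M$. Chernoff's bound gives $|X|\le2n/g$ and the following property, outside an exceptional event:

**(S)** For every $z$, consider the top items that do not dominate $z$, and the bottom items that $z$ does not dominate. If either set has size $k\ge r$, it has at least $k/(2g)$ members in $X$.

A *$B$-pivot* is an item that dominates all but a tiny fraction of $B$ and is dominated by all but $he^{-d}$ top items. An *$A$-pivot* is defined by reversing all outcomes. While $h>e^{2d}$, perform the following round.

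1. Search for a $B$-pivot $z_B$ and an $A$-pivot $z_A$ by Lemma 4 below.
2. If both are found, run $\mathrm{DUEL}(z_B,x;d)$ for all $x\in B$ and $\mathrm{DUEL}(y,z_A;d)$ for all $y\in A$. Move the flagged items to $M$.
3. Otherwise run $\mathrm{LEAGUE}(B,2h;d)$ and the mirrored league on $A$. Move the survivors to $M$.
4. Replace $h$ by $10he^{-d}$.

On each side, all but $he^{-d}$ faults are targets of a valid test. By (F1), it is exceptional for $9he^{-d}$ of them to escape. So the new $h$ is a valid bound. There are at most $(\ell+O(1))/d$ rounds, a bounded number.

The ratio $|M|/n$ stays tiny. A league moves $O(h)$ items, and a duel in which the claim is backed by domination is flagged with probability at most $n^{-c}$. A *pivot round* costs $nd/D$, and a *league round* costs $nd/J$.

**Lemma 4.** *There is a search of negligible cost that, outside an exceptional event, returns a $B$-pivot or nothing. Among the rounds that start with a separator in $M$, it returns nothing at most twice. The same holds for $A$-pivots.*

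*Proof.* Let $\tau=(|M|/n)^{1/3}$, which is tiny. For each $x\in M$, estimate to within $\tau$ the fraction of $B$ that $x$ does not dominate, using $\lceil\ell^2/\tau^2\rceil$ random queries. This takes $O(n\tau\ell^2)=o(n)$ queries. Add $x$ to a set $G$ if its estimate is at most $2\tau$. The set $G$ is retained from round to round.

Every member of $G$ dominates all but a tiny fraction of $B$. A top item or a separator fails to dominate at most $h+r\le2h\le|M|$ items of $B$. So every such item in $M$ belongs to $G$. Let $\beta$ be the number of bottom items in $G$. It never decreases. The number of top items in $M$ is within $h$ of $K-|A|$.

*Case 1: $|G|>K-|A|+h$.* Then $\beta\ge1$. Select the last item of $G$ with sure votes. It is bottom, so it is a $B$-pivot.

*Case 2: $|G|\le K-|A|+h$.* Then $\beta\le2h$. Put $k_0=he^{-d}/(8g)$. For $z\in G$, let $\psi(z)$ count the members of $G$ that do not dominate $z$. Domination is asymmetric, so at most $2k+1$ items have $\psi\le k$.

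Start with all of $G$ as candidates. Take $k=2^ik_0$, with $i$ decreasing to $0$ from the first nonnegative value for which $k\ge|G|$. At each scale, estimate $\psi$ for every candidate from $\lceil|G|\ell^2/k\rceil$ random queries, and discard it if the estimate exceeds $2k$.

By Chernoff's bound, candidates with $\psi\le k_0$ are never discarded, and those with $\psi>4k$ are discarded at scale $k$. Each of the $O(\ell)$ scales thus has $O(k)$ candidates and uses $O(|G|\ell^2)$ queries. The total is $o(n)$.

Return any remaining candidate $z$. It has $\psi(z)\le4k_0$, and $G$ contains all top items of $X$. By (S), at most $\max\{r,8gk_0\}=he^{-d}$ top items fail to dominate $z$. So $z$ is a $B$-pivot.

A separator in $M$ has $\psi\le r+\beta$, and $r\le k_0/2$. If nothing is returned, then

$$he^{-d}/(16g)<\beta\le2h.$$

Two rounds later, $2h$ has become $200he^{-2d}<\beta$. Case 1 applies from then on. ∎

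Suppose a separator exists, and fix one, $z^*$. If $z^*\in B$, it outplays all but $2h$ items of $B$, namely all but the top items and its $r$ exceptions. By Lemma 1, it escapes a league round with probability at most $e^{-d}$. The same holds if $z^*\in A$.

Let $j$ be the number of league rounds that $z^*$ escapes. At most one league round moves it into $M$, and at most four occur after it is in $M$. Using $1/J\le2/D$, Stage 1 costs, apart from negligible terms, at most

$$\frac{n\ell}{J}\ \text{ always},\qquad\frac nD\big(\ell+(j+5)d\big)\ \text{ if a separator exists}.\tag{6}$$

**Stage 2: one sweep.** Now $\log h\le3d+O(1)$. Run $\mathrm{LEAGUE}(B,h;\log h+\varepsilon\Lambda)$ and the mirrored league on $A$, and move the survivors to $M$. This costs $O(\varepsilon n\Lambda)$. By (F1), fewer than $2C$ faults remain.

**Stage 3: verification.** Perform up to $R+2C$ rounds, as the budget permits. Compute the current answer before the first round and after each round, and output the last one computed.

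In a round, select the item $z$ in position $K-|A|$ of $M$. Let $h_A,h_B$ be the numbers of faults on the two sides. The set $M$ contains $K-|A|+h_A-h_B$ top items, so $z$ is top exactly when $h_A\ge h_B$.

Call $B$ the *live side* if $z$ is bottom, and call $A$ the live side if $z$ is top. If any fault exists, the live side contains one. Fewer than $2C$ top items follow $z$ in $M$, and fewer than $2C$ bottom items precede it. Query $z$ against all of $M$, and take the first applicable action.

1. If $z$ fails to dominate more than $2C$ of the items following it, then $z$ is bottom. Run $\mathrm{LEAGUE}(B,2C;d)$.
2. If more than $2C$ of the items preceding $z$ fail to dominate it, then $z$ is top. Run the mirrored league on $A$.
3. Otherwise run $\mathrm{DUEL}(z,x;d)$ for $x\in B$ and $\mathrm{DUEL}(y,z;d)$ for $y\in A$. Interleave them so that equal fractions of both sides have been tested, up to one item. If one side collects more than $2\mu n$ flags, stop and run its league on its untested items.

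Move all flagged items and league survivors to $M$, which stays of size $o(n)$.

By (F2), only the live side can overflow in action 3. So in every case a given fault on the live side is tested, and it escapes with probability at most $2e^{-d}$.

If a fraction $\xi$ of the duels is played, the round costs at most $\xi nd/D+(1-\xi)(n-K)d/J$, apart from negligible terms. This is at most $d\max\{n/D,(n-K)/J\}$.

If $\ell>3d$ and no separator exists, action 1 or 2 always applies. Indeed, a bottom $z$ is dominated by every top item, so it must fail to dominate more than $r$ bottom items. By (S), at least $\ell^3/2$ of these lie in $M$, and all but $2C+1$ of them follow $z$. The case of a top $z$ is symmetric. Each round then costs at most $(n-K)d/J$.

**Sample complexity.** We count up to $O(\varepsilon n\Lambda)$, in three cases.

- If $\ell\le3d$, all rounds together cost $L\max\{n/D,(n-K)/J\}$.
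- If $\ell>3d$, and either no separator exists or $(n-K)/J\ge n/D$, all stages together cost $(n\ell+(n-K)L)/J$.

In these two cases all $R+2C$ rounds fit in the budget (5), and (F3) shows that every fault is removed.

- Otherwise a separator exists, and a Stage 3 round costs at most $nd/D$. Let $j'$ count the Stage 3 rounds that start with a fault and remove none. Applying (F3) to Stages 1 and 3 together gives $j+j'<R$. All faults are gone after $j'+2C$ rounds. By (6), the cost up to that point is at most
$$\frac nD\big(\ell+(R+2C+5)d\big)=\frac{n\Lambda}{D}+O(\varepsilon n\Lambda).$$

Later rounds create no faults. This proves the upper bound for partitioning.

## 5. Lower Bounds

Here $\Delta\in(0,\Delta_0]$ may vary. The constants in $O(\varepsilon)$ depend only on $\Delta_0$, and "with high probability" means with probability $1-o(1)$. We prove each bound up to an additive $O(\varepsilon n\Lambda/\Delta)$, which suffices.

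Fix an algorithm with budget $S$ and error at most $\delta$. By relabeling the items at random first, we make it symmetric under permutations of labels. Its error is continuous in $P$, so its guarantee extends to limiting instances in which some unguaranteed pairs are fair coins.

### 5.1. Two Lemmas

**Lemma 5.** *Let $\mathbb P,\mathbb Q$ be two laws of a run in which all conditional win probabilities lie in $[q,p]$. Let $V$ be the sum, along the run, of the conditional divergences $\mathrm{KL}(\mathbb P_t\|\mathbb Q_t)$. For $v,s>0$,*

$$\mathbb P\Big(V\le v,\ \log\frac{d\mathbb P}{d\mathbb Q}>v+s\Big)=O(v/s^2).$$

*Consequently, $\mathbb P(\mathcal E,\,V\le v)\le e^{v+s}\mathbb Q(\mathcal E)+O(v/s^2)$ for every event $\mathcal E$.*

*Proof.* The log-likelihood ratio minus $V$ is a $\mathbb P$-martingale. Since $\Delta\le\Delta_0$, each conditional variance is at most a constant times the conditional divergence. Stop just before $V$ would exceed $v$, and apply Chebyshev's inequality. ∎

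The next lemma extends the lower bound of Gu & Xu (2023) to a high-probability statement that is uniform in the gap and the error.

**Lemma 6.** *Suppose a symmetric algorithm sorts $k\to\infty$ items under uniform noise $p$, with error at most $\delta'\to0$. Put $\Lambda'=\log(k/\delta')$. With high probability it makes at least $S_0-O(\varepsilon k\Lambda'/\Delta)$ comparisons, where $S_0=k\log k/I+k\Lambda'/D$.*

*Proof.* *Adjacent pairs.* Let $\mathbb P_i$ be the law after exchanging ranks $i$ and $i+1$, and let $\mathcal E$ be the event that the output is $(1,\dots,k)$. By symmetry, the values $\mathbb P_i(\mathcal E)$ are the probabilities of distinct wrong outputs under the true law. They sum to at most $\delta'$, so all but $\varepsilon k$ of them are at most $\delta'/(\varepsilon k)$.

For such an $i$, apply Lemma 5 with $v=(1-\varepsilon)\Lambda'$ and $s=\varepsilon\Lambda'/2$. The pair $(i,i+1)$ is compared at least $v/D$ times with high probability, uniformly in $i$. By Markov's inequality, adjacent pairs receive $(1-O(\varepsilon))k\Lambda'/D$ comparisons with high probability.

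*Other pairs.* Stop the algorithm without output if it is about to exceed $S_0$ comparisons, as the lemma holds on that event. Let $\kappa=\lceil1/\Delta\rceil$. For an order $\sigma$, let $\mathbb Q_\sigma$ make every comparison a fair coin, except that a $\sigma$-adjacent pair follows its true law after its first $\kappa$ comparisons.

Fix the algorithm's randomness and the uniform variables that generate the outcomes. At most $S_0/\kappa=O(k\Lambda')$ pairs reach $\kappa$ comparisons. The run is determined by one symbol for each of these pairs, in order of arrival: nonadjacent, or adjacent with one of two orientations. Fewer than $k$ symbols say adjacent. So there are at most $(O(\Lambda'))^k$ possible outputs as $\sigma$ varies. By symmetry,

$$\mathbb Q_\sigma(\text{output}=\sigma)\le(O(\Lambda'))^k/k!=e^{-k\log k+o(k\Lambda')}.$$

If $N$ comparisons involve nonadjacent pairs, the divergence sum from the true law to $\mathbb Q_\sigma$ is at most $IN+O(k)$. Apply Lemma 5 with $v=k\log k-\varepsilon k\Lambda'$ and $s=\varepsilon k\Lambda'/2$. There is nothing to prove if $v\le0$. With high probability, either the run is stopped or $N\ge(v-O(k))/I$. Add the two counts. ∎

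Below, put $w=\lceil K/\Lambda\rceil$ and $W=\{K-w+1,\dots,K\}$. Then $w=o(n)$ and $K/w\le\Lambda$. When $K=o(n)$, the comparisons we charge to top items are not needed for the bounds. We therefore assume $K=\Theta(n)$ whenever we count them.

### 5.2. The Uniform Noise Instance

Let $P_{ij}=p$ for all $i<j$, and fix a bottom item $x$. For $j\in W$, let $\mathbb P_j$ be the law after moving $x$ just ahead of $j$. By symmetry, the $\mathbb P_j$-probability that the output set is $[K]$ equals the true probability that it is $[K+1]\setminus\{j\}$. These wrong outputs are distinct, so for some $j$ this probability is at most $\delta/w\le\Lambda e^{-\Lambda}$.

The two laws differ only on comparisons of $x$ with $j,\dots,x-1$, each of divergence $D$. By Lemma 5, with high probability $x$ is compared at least $(1-\varepsilon)\Lambda/D$ times with items ranked strictly between $K-w$ and $x$. Charge these comparisons to $x$. By Markov's inequality, bottom items are charged $(1-O(\varepsilon))(n-K)\Lambda/D$ comparisons with high probability.

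For sorting, apply Lemma 6 to the top items. All comparisons involving a bottom item can be simulated without knowing the order of the top items. This gives

$$S\ge\frac{K\ell}{I}+\frac{n\Lambda}{D}-O(\varepsilon n\Lambda/\Delta).\tag{7}$$

For partitioning, the mirrored argument charges each $y\le K-w$ with $(1-\varepsilon)\Lambda/D$ comparisons against worse items. No comparison is charged twice, so

$$S\ge\frac{n\Lambda}{D}-O(\varepsilon n\Lambda/\Delta).\tag{8}$$

### 5.3. A Masked Top Item

If $n-K=o(n)$, then (7) already gives (4). So assume $N=n-K+1=\Theta(n)$.

Let guaranteed pairs have win probability exactly $p$, and let all other pairs be fair coins. Call this law $\mathbb P$. It is a limit of SST instances. For partitioning, it is also the limit of BTL instances with scores tending to $p$ and $q$.

Choose a top item $x$. The *pool* consists of $x$ and the bottom items, and the other $K-1$ items are *visible*. For a pool item, let $u$ count its comparisons within the pool and $u'$ its comparisons with visible items. Define its *load* and a threshold $\theta$ by

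$$\begin{aligned}\text{partitioning:}&\quad\text{load}=(u+u')/2,&\theta&=(1-\varepsilon)\Lambda/J;\\ \text{sorting:}&\quad\text{load}=u/2+u',&\theta&=(1-\varepsilon)(L/J+\ell/D).\end{aligned}$$

We *mask* $x$ by making it behave as a bottom item, until the first comparison that takes its load above $\theta$. From that comparison on, it follows its true law. Let $\mathbb Q_j$ be the resulting law when $x$ has true rank $j\in W$.

**Step 1: the algorithm remains correct.** Let $V_j$ be the divergence sum from $\mathbb Q_j$ to $\mathbb P$. We first show that

$$\frac1w\sum_{j\in W}\mathbb Q_j\big(\text{error},\ V_j\le(1-\varepsilon)\Lambda\big)=o(1).\tag{9}$$

Let $Y_i=d\mathbb Q_i/d\mathbb P$. For $i\ne j$, this likelihood ratio is a supermartingale under $\mathbb Q_j$. The only step to check is a comparison of $i$ with $j$ while both are within their load thresholds. In partitioning, the expected multiplier is $4pq\le1$. In sorting, one of $\mathbb Q_i$ and $\mathbb Q_j$ agrees with $\mathbb P$ on this comparison, so it is $1$.

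Hence $\sum_{i\ne j}Y_i\le w/\sqrt\delta$ with $\mathbb Q_j$-probability at least $1-\sqrt\delta$. On the event $V_j\le(1-\varepsilon)\Lambda$, Lemma 5 gives $Y_j\le e^{(1-\varepsilon/2)\Lambda}$, except with probability $o(1)$. When both bounds hold, the density of $\frac1w\sum_i\mathbb Q_i$ with respect to $\mathbb P$ is at most

$$\Gamma=\delta^{-1/2}+e^{(1-\varepsilon/2)\Lambda}/w.$$

So the left side of (9) is at most $\delta\Gamma+o(1)\le\sqrt\delta+\Lambda e^{-\varepsilon\Lambda/2}+o(1)=o(1)$.

For partitioning, every masked comparison has divergence $J/2$ or $I\le J/2$. Thus $V_j\le(1-\varepsilon)\Lambda$ always. By (9) and symmetry, the algorithm is correct with high probability under $\mathbb Q=\mathbb Q_K$.

For sorting, the masked part of the run does not depend on the rank of $x$ among the visible items. We define $\mathbb Q$ by choosing this rank when the mask is removed, or at the end of the run if it is never removed. Let $u,u'$ count the masked comparisons.

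- If $Ju/2\le(1-\varepsilon)L$, give $x$ rank $K$. Its comparisons with visible items then have zero divergence, so $V_K\le(1-\varepsilon)L$. By Lemma 5 with $s=\varepsilon L/2$, errors in this case have probability $o(1)$.
- Otherwise give $x$ a uniform rank $j\in W$. Since $D\ge J$,
$$V_j\le Ju/2+Du'\le D\theta-(D-J)u/2\le(1-\varepsilon)\Lambda.$$
By (9), errors in this case also have probability $o(1)$.

So in both tasks the algorithm is correct with high probability under $\mathbb Q$.

**Step 2: the cost of the pool.** Couple this run with one in which $x$ is never unmasked. In the latter run, the $N$ pool items are exchangeable. Order them by the time their load exceeds $\theta$, breaking ties at random. With probability at least $\varepsilon$, item $x$ is not among the first $k=\lfloor(1-\varepsilon)N\rfloor$ items to exceed $\theta$.

On this event, either $k$ items exceed $\theta$ in the $\mathbb Q$-run, or $x$ stays masked throughout. By exchangeability, the probability that $x$ stays masked and the output is correct is at most $1/N$. By Step 1, the pool therefore has total load at least $k\theta$ with $\mathbb Q$-probability at least $\varepsilon-o(1)$.

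**Step 3: the cost of the visible items.** For sorting, the first $K-w$ items beat every other item with probability $p$ under $\mathbb Q$. The rest of the experiment can be simulated without knowing their order. Apply Lemma 6 to them, with some $\delta'\to0$ such that $\delta'\ge1/K$. With high probability there are $K\ell/I+K\ell/D-O(\varepsilon n\Lambda/\Delta)$ comparisons among them.

The total load of the pool counts each comparison involving the pool exactly once, and counts no others. With positive probability, this bound and that of Step 2 both hold. As the budget is fixed,

$$S\ge\frac{K\ell}{I}+\frac{n\ell}{D}+\frac{(n-K)L}{J}-O(\varepsilon n\Lambda/\Delta).\tag{10}$$

For partitioning, fix a visible item $y$, and let $\mathbb Q'$ be $\mathbb Q$ with $y$ turned into a bottom item. The masking rule is unchanged, because it depends only on the number of comparisons of $x$. Under $\mathbb Q'$, item $y$ is exchangeable with the bottom items. So the output is $[K]$ with probability at most $1/N\le1/K$.

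Each comparison of $y$ contributes divergence at most $J/2$ from $\mathbb Q$ to $\mathbb Q'$. Apply Lemma 5 with $v=(1-\varepsilon)\ell$ and $s=\varepsilon\ell/2$. With high $\mathbb Q$-probability, $y$ takes part in at least $2(1-\varepsilon)\ell/J$ comparisons.

Charge half of each comparison to each of its two items. By Markov's inequality, the visible items are charged $(1-O(\varepsilon))K\ell/J$ with high probability. The pool is charged its total load. Combining this with Step 2 gives

$$S\ge\frac{K\ell+(n-K)\Lambda}{J}-O(\varepsilon n\Lambda/\Delta).\tag{11}$$

Inequalities (7) and (10) give the lower bound in (4). Inequalities (8) and (11) give the lower bound in (5). Letting $\varepsilon\to0$ completes the proof of Theorem 1. ∎
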